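\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\Dual{\textsc{Dual}}
\def\DualEnum{\textsc{DualEnum}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\R{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{A treewidth dichotomy for dualization\\ in lattices given by implicational bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defrain and Nourine showed that testing the duality of two antichains is co{\sf NP}-complete in lattices given by implicational bases with premises of size at most two.
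We prove that it stays so when the base is moreover acyclic and has a planar incidence graph of maximum degree three.
We then give an algorithm running in time $N^{O(\log N+k\log k)}$ when the incidence graph has treewidth at most $k$, where $N$ is the total size of the base and of the two antichains.
Neither the premises nor the antichains are restricted.
Hence, on a class of incidence graphs closed under topological minors, the problem is quasi-polynomial if the treewidth is bounded, and co{\sf NP}-complete with premises of size at most two otherwise.
We also prove hardness with such premises for congruence-uniform lattices, and for bases of independent-width one.

\vskip5pt\noindent{\bf Keywords:} lattice dualization, implicational base, treewidth, planar graph, semidistributive lattice.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monotone property of the elements of a lattice can be described by its minimal true points or by its maximal false points.
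Passing from one description to the other is called dualization, a task met in data mining, learning and logic.
In Boolean lattices it amounts to listing the minimal transversals of a hypergraph, which Fredman and Khachiyan~\cite{FK96} achieved in output quasi-polynomial time.
Kobayashi, Kurita and Wasa~\cite{KKW26} recently ruled out output-polynomial time under the Exponential Time Hypothesis (ETH).

Other lattices are commonly given by an \emph{implicational base}, a set of rules $P\to b$ whose closed sets form the lattice.
Its \emph{dimension} is the maximum size of a premise $P$.
In dimension one the lattice is distributive, and Elbassioni~\cite{Elb22} showed that the problem is still quasi-polynomial.
In general, testing duality is co{\sf NP}-complete, as Babin and Kuznetsov~\cite{BK17} deduced from~\cite{KSS00}.
The main theorem of Defrain and Nourine~\cite{DN20} is that dimension two suffices for this.
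Hardness has since been obtained for lower bounded lattices by Nourine and Vilmin~\cite{NV21}, and it follows for acyclic bases of dimension three from a construction of Babin~\cite[Lemma~5.1]{Bab26}.
In both~\cite{DN20} and~\cite{Bab26}, some elements occur in an unbounded number of implications.

We ask which patterns of occurrence make the problem hard.
These patterns are recorded by the \emph{incidence graph} of the base, in which each implication is adjacent to the elements it involves.
Our first result strengthens the theorem of Defrain and Nourine.

\begin{theorem}\label{thm:planar}
Testing duality is co{\sf NP}-complete for acyclic implicational bases of dimension two whose incidence graph is planar and has maximum degree three.
Unless {\sf P$=$NP}, dualization has no output-polynomial time algorithm on these bases.
\end{theorem}

By contrast, the irreducible closed sets of an acyclic base of bounded degree can be listed in incremental polynomial time~\cite{DOV25}.
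Our second result, which takes most of the work, shows that hardness requires large treewidth.
Here $N$ is the total size of the base and of the two antichains.

\begin{theorem}\label{thm:tw}
For implicational bases of any dimension whose incidence graph has treewidth at most $k$, where $k\geq 2$, duality can be tested and the dual of an antichain can be computed in time $N^{O(\log N+k\log k)}$.
\end{theorem}

Only the base is assumed to have small treewidth.
This differs from work such as~\cite{KM24}, which bounds the treewidth of the hypergraph to be dualized.
Indeed the empty base, whose incidence graph has no edge, already captures all of hypergraph dualization.
We prove the theorem for a more general notion of width, for which parts of dimension one may be arbitrarily large (Theorem~\ref{thm:width}).
In that form it also extends the quasi-polynomial solvability of the distributive case, with a larger exponent than in~\cite{Elb22}.

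The two theorems match, and give the following dichotomy.
It applies in particular to every minor-closed class.

\begin{theorem}\label{thm:dichotomy}
Let $\G$ be a class of graphs closed under topological minors, and consider the implicational bases whose incidence graph is in $\G$.
If $\G$ has bounded treewidth, then dualization can be done in output quasi-polynomial time $N^{O(\log N)}$.
Otherwise testing duality is co{\sf NP}-complete, even for acyclic bases of dimension two.
\end{theorem}

Finally, two other restrictions leave the problem hard.
The first is lattice-theoretic: congruence-uniform lattices form a subclass of both the lower bounded and the semidistributive lattices.
The second concerns the independent-width, a parameter introduced in~\cite{DN20}.

\begin{theorem}\label{thm:other}
Testing duality is co{\sf NP}-complete for implicational bases of dimension two under each of the following restrictions, taken separately:
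\begin{enumerate}
\item[(i)] the lattice is congruence-uniform;
\item[(ii)] the base has independent-width one.
\end{enumerate}
\end{theorem}

Unless all of {\sf NP} has quasi-polynomial time algorithms, item~(ii) contradicts the running time stated in~\cite[Theorem~4.7]{DN20} for bases of bounded independent-width and arbitrary dimension.
Remark~\ref{rem:iw} gives a counterexample to the counting bound on which that statement rests.

Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:hard} contains the proofs of Theorems~\ref{thm:planar} and~\ref{thm:other}, and Section~\ref{sec:tw} those of Theorems~\ref{thm:tw} and~\ref{thm:dichotomy}.
Open questions are gathered in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Sets, graphs and lattices are finite, and $[n]=\{1,\dots,n\}$.
We follow~\cite{Die17} for tree decompositions, treewidth, minors and topological minors.

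An \emph{implicational base} $(X,\Sigma)$ consists of a ground set $X$ and a set $\Sigma$ of implications $P\to b$, with \emph{premise} $P\subseteq X$ and \emph{conclusion} $b\in X$.
We omit braces in premises.
A set is \emph{closed} if it contains the conclusion of every implication whose premise it contains.
Closed sets are stable under intersection and form a lattice $\L(\Sigma)$ under inclusion.
The least closed superset $\phi(S)$ of a set $S$ is computable in polynomial time.
In dimension at most one, the union of two closed sets is closed.

The \emph{incidence graph} has vertex set $X\cup\Sigma$, and joins $P\to b$ to every element of $P\cup\{b\}$.
The base is \emph{acyclic} if $X$ can be ordered so that each conclusion comes after all elements of its premise.
Following~\cite{DN20}, a set of implications is \emph{independent} if none of them has its conclusion in the closure of the union of the premises of the others.
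The \emph{independent-width} is the largest size of such a set.

Let $I$ be an interval of a lattice $L$.
The \emph{doubling} of $I$ is the lattice on $(L\setminus I)\cup(I\times\{0,1\})$ in which $u\leq v$ holds exactly when it holds for the projections of $u$ and $v$ to $L$, except that it never holds for $u\in I\times\{1\}$ and $v\in I\times\{0\}$.
By a theorem of Day~\cite{Day79}, which may serve here as a definition, a lattice is \emph{congruence-uniform} if and only if it arises from the one-element lattice by successive doublings of intervals.

The following terms are used in all our proofs.

\begin{definition}
Two families $\B^+$ and $\B^-$ of closed sets are \emph{compatible} if no member of $\B^-$ is contained in a member of $\B^+$.
A \emph{witness} is a closed set that is contained in no member of $\B^+$ and contains no member of $\B^-$.
Two antichains of $\L(\Sigma)$ are \emph{dual} if they are compatible and have no witness.
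\end{definition}

Thus the dual of $\B^+$ consists of the minimal closed sets that lie in no member of $\B^+$.
We study the two problems of~\cite{DN20}.

\medskip
\noindent\begin{tabular}{@{\hspace{\parindent}}ll}
\multicolumn{2}{@{\hspace{\parindent}}l}{\Dual}\\
\textbf{Input:} & A base $(X,\Sigma)$, and antichains $\B^+$ and $\B^-$ of $\L(\Sigma)$.\\
\textbf{Question:} & Is $\B^-$ the dual of $\B^+$?\\[6pt]
\multicolumn{2}{@{\hspace{\parindent}}l}{\DualEnum}\\
\textbf{Input:} & A base $(X,\Sigma)$, and an antichain $\B^+$ of $\L(\Sigma)$.\\
\textbf{Output:} & The dual $\B^-$ of $\B^+$.
\end{tabular}
\medskip

In both we put $N=|X|+|\Sigma|+|\B^+|+|\B^-|$.
Restrictions on the base are understood as promises.
An incompatible pair or a witness certifies a negative answer, so \Dual{} is in co{\sf NP}.
An output-polynomial time algorithm for \DualEnum{} on a class of bases solves \Dual{} on that class in polynomial time: run it for as long as it would need if its output were the given $\B^-$, and compare.
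For Theorems~\ref{thm:planar} and~\ref{thm:other} it therefore suffices to prove that \Dual{} is co{\sf NP}-hard.

\section{Restricted implicational bases of dimension two}\label{sec:hard}

Our first two reductions use a chain of implications that advances one step for each choice made.
This chain, with the antichain attached to it, comes from Babin's construction~\cite{Bab26}, where there is one chain per clause.
We use a single chain and let an arbitrary base trigger it.

Let $(Y,\Gamma)$ be a base with closure operator $\gamma$.
Let $z_1\in Y$, and let $Q_1,\dots,Q_n$ be disjoint nonempty subsets of $Y\setminus\{z_1\}$ containing no conclusion of $\Gamma$.
A \emph{selection} is a set made of one element from each $Q_i$.
Form $X$ by adding to $Y$ new elements $y_1,z_2,\dots,y_n,z_{n+1}$, and call the sequence $z_1,y_1,z_2,\dots,y_n,z_{n+1}$ the \emph{chain}.
Put
\begin{align*}
\Sigma&=\Gamma\cup\{z_ic\to y_i\mid i\in[n],\ c\in Q_i\}\cup\{y_i\to z_{i+1}\mid i\in[n]\},\\
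\Sigma'&=\Sigma\cup\{y_i\to z_i,\ z_{i+1}\to y_i\mid i\in[n]\}.
\end{align*}
For either base, let $\B^-$ consist of the closure of $\{z_{n+1}\}$ alone, and let $\B^+$ consist of the sets
\[
B_i=X\setminus\big(Q_i\cup\{y_i,z_{i+1},\dots,y_n,z_{n+1}\}\big),\qquad i\in[n].
\]

\begin{lemma}\label{lem:chain}
For both $\Sigma$ and $\Sigma'$, the families $\B^+$ and $\B^-$ are compatible antichains of closed sets.
They have a witness if and only if $z_1\notin\gamma(T)$ for some selection $T$.
\end{lemma}

\begin{proof}
Every implication with conclusion outside $B_i$ has a premise element outside $B_i$, so $B_i$ is closed.
The sets $B_i$ form an antichain since $Q_i\subseteq B_j\setminus B_i$ for $j\neq i$.
None contains $z_{n+1}$, which gives compatibility.

Let $W$ be a witness, so that $z_{n+1}\notin W$.
Suppose that $W$ meets the chain.
As $W$ is closed, its last element on the chain is some $z_i$ with $i\leq n$.
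From $y_i\notin W$ we get $W\cap Q_i=\emptyset$, hence $W\subseteq B_i$, a contradiction.
So $W$ avoids the chain.
Since it lies in no $B_i$, it meets every $Q_i$ and contains a selection $T$.
Then $\gamma(T)\subseteq W$, and $z_1\notin\gamma(T)$.

Conversely, suppose that $z_1\notin\gamma(T)$ for a selection $T$.
Then $\gamma(T)$ avoids the chain.
It is closed, because every implication outside $\Gamma$ has an element of the chain in its premise.
It meets every $Q_i$ and misses $z_{n+1}$, so it is a witness.
\end{proof}

To obtain a planar base we start from the following variant of \textsc{3Sat}.

\begin{theorem}[Pilz {\cite[Theorem~10]{Pil19}}]\label{thm:pilz}
Satisfiability is {\sf NP}-complete for formulas with at most three literals per clause whose variable--clause graph is drawn in the plane without crossings, together with a cycle $\kappa$ that visits all clauses and then all variables, so that the edges of positive occurrences lie inside $\kappa$ and those of negative occurrences lie outside.
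\end{theorem}

If an occurrence joins two consecutive vertices of $\kappa$, we draw it as a separate edge next to $\kappa$, on the appropriate side.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Take a formula as in Theorem~\ref{thm:pilz}, where $\kappa$ visits the clauses $C_1,\dots,C_m$ and then the variables $x_1,\dots,x_n$.
Let $Q_i=\{x_i,\bar x_i\}$.
We read a selection as the set of literals that an assignment makes \emph{false}, and build a base $\Gamma$ that detects a false clause.

For each occurrence of a literal $\ell$ in a clause $C_j$, create an element $\ell^j$.
If the edges of the occurrences of $\ell$ leave its variable in the order $j_1,\dots,j_d$, add the implications
\[
\ell\to\ell^{j_1},\quad \ell^{j_1}\to\ell^{j_2},\quad\dots,\quad\ell^{j_{d-1}}\to\ell^{j_d}.
\]
For $j\in[m]$ create elements $s_j,t_j$ and add $t_j\to s_{j+1}$, where $s_{m+1}=z_1$.
Let $D_j=\{\ell^j\mid\ell\in C_j\}$, and split it into $D_j^+$ and $D_j^-$ according to the sign of $\ell$.
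If both parts are nonempty, each has at most two elements.
We then create $p_j,q_j$ and add
\[
s_j\to p_j,\quad D_j^+\to p_j,\quad s_j\to q_j,\quad D_j^-\to q_j,\quad p_jq_j\to t_j.
\]
Otherwise we add $s_j\to t_j$ and $D_j\to t_j$.
If in that case $D_j$ has three elements $a,b,c$, in the order of their edges around $C_j$, we replace the last implication by $ab\to p_j$ and $p_jc\to t_j$, with $p_j$ new.

Let $T$ be a selection.
Then $\ell^j\in\gamma(T)$ exactly when $\ell\in T$, and $s_1\notin\gamma(T)$.
For both kinds of clauses, $t_j\in\gamma(T)$ exactly when $s_j\in\gamma(T)$ or $D_j\subseteq\gamma(T)$.
Hence $z_1\in\gamma(T)$ if and only if some clause is false.
By Lemma~\ref{lem:chain}, the antichains $\B^+$ and $\B^-$ are dual in $\L(\Sigma)$ if and only if the formula is unsatisfiable.

The base $\Sigma$ has dimension two.
It is acyclic: list the literals, their copies in the order above, then $s_j,p_j,q_j,t_j$ for $j=1,\dots,m$, and then the chain.
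Each implication involves at most three elements.
Each literal occurs in at most two implications.
Each of $\ell^j$, $s_j$, $z_i$ occurs in at most one conclusion and two premises, and each of $p_j$, $q_j$, $t_j$, $y_i$ in at most two conclusions and one premise.
So the incidence graph has maximum degree three.

It remains to draw it.
Replace each vertex of the given drawing by a small disc, pictured so that $\kappa$ enters on the left and leaves on the right, with the positive occurrences on the upper half of the boundary and the negative ones on the lower half.
\begin{itemize}
\item In the disc of $x_i$, the implications $z_ix_i\to y_i$ and $z_i\bar x_i\to y_i$ form a four-cycle with $z_i$ and $y_i$.
Draw it with $z_i$ on the left, $y_i$ on the right, and the first implication on top.
The path through $x_i$ and its copies is attached to that implication and runs along the upper half, where it meets the edges of the occurrences in their order.
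The path of $\bar x_i$ is drawn likewise below.
\item In the disc of a clause with both signs, $s_j$, $p_j$, the implication $p_jq_j\to t_j$, and $q_j$ lie in this order on a cycle.
Place them on the left, top, right and bottom.
Outside this cycle, attach $D_j^+\to p_j$ on top, $t_j$ on the right, and $D_j^-\to q_j$ at the bottom.
\item In the disc of any other clause, the path from $s_j$ to $t_j$ goes from left to right.
The rest is a tree attached to $t_j$, drawn in the half where the occurrences arrive.
\end{itemize}
The edge from $\ell^j$ to its implication in the disc of $C_j$ follows the edge of that occurrence.
The implications $t_j\to s_{j+1}$ and $y_i\to z_{i+1}$ follow the edges of $\kappa$, with $z_{n+1}$ placed on the edge from $x_n$ to $C_1$.
No crossing arises.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(ii)]
Given an instance of \textsc{3Sat}, let $Q_i$ have one element for each occurrence of a literal in the $i$th clause.
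Let $\Gamma$ consist of the implications $cc'\to z_1$, where $c$ and $c'$ are occurrences of opposite literals.
A selection $T$ with $z_1\notin\gamma(T)$ exists if and only if the formula is satisfiable.
We apply Lemma~\ref{lem:chain} to $\Sigma'$, which has dimension two.

All conclusions of $\Sigma'$ lie on the chain, and each element of the chain implies the earlier ones.
If $P\to b$ and $P'\to b'$ are two implications and $b$ does not come after $b'$, then $b$ is in the closure of $P'$.
So no independent set has two implications, and the independent-width is one.
\end{proof}

\begin{remark}\label{rem:iw}
According to~\cite[Theorem~4.5]{DN20}, in a base with $s$ implications and independent-width $k$, there are at most $s^k$ minimal sets whose closure contains a given set.
This fails in dimension two.
Take $\Gamma=\emptyset$ and $|Q_i|=2$ for all $i$.
Then $\Sigma'$ has $5n$ implications and independent-width one.
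Yet for each of the $2^n$ selections $T$, the set $T\cup\{z_1\}$ is minimal with $z_{n+1}$ in its closure.
The argument in~\cite{DN20} accounts only for implications whose premise lies in the starting set, whereas an element of that set may be needed later in the derivation.
The quasi-polynomial solvability stated there for interval orders remains true, by~\cite{Elb22}.
\end{remark}

The last reduction adapts that of~\cite{DN20}, in which a single element $z$ detects all conflicts and then lets each literal mark its clauses.
We use one such element per variable, and pass the marks in one direction only.

\begin{proof}[Proof of Theorem~\ref{thm:other}(i)]
Take an instance of \textsc{3Sat} with clauses $C_1,\dots,C_m$ and variables $x_1,\dots,x_n$, where $n\geq4$.
Let $X$ consist of the literals and of elements $z_i$ and $y_{ij}$, for $i\in[n]$ and $j\in[m]$.
For all $i$ and $j$, the base $\Sigma$ has the implications
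\begin{gather*}
z_i\to x_i,\qquad x_i\bar x_i\to z_i,\\
y_{ij}\to z_i,\qquad z_i\ell\to y_{ij}\ \ (\ell\in C_j),\qquad z_iy_{hj}\to y_{ij}\ \ (h<i).
\end{gather*}
Let $\B^-=\{A_1,\dots,A_n\}$ and $\B^+=\{B_1,\dots,B_m\}$, where
\[
A_i=\{x_i,z_i,y_{i1},\dots,y_{im}\},\qquad
B_j=X\setminus\Big(C_j\cup\{y_{1j},\dots,y_{nj}\}\cup\bigcup_{i\,:\,x_i\in C_j}A_i\Big).
\]
Here $x_i\in C_j$ refers to the positive literal.
The sets $A_i$ are closed and pairwise disjoint.
To see that $B_j$ is closed, consider an implication with conclusion outside $B_j$.
This conclusion lies in some $A_i$, and the premise meets the same $A_i$.
If $x_i\in C_j$, the premise is thus not in $B_j$.
Otherwise the conclusion is $y_{ij}$, and the premise contains a literal of $C_j$ or some $y_{hj}$, so again it is not in $B_j$.
For $j\neq j'$, choosing $i$ with $x_i\notin C_j$ gives $y_{ij'}\in B_j\setminus B_{j'}$.
Hence both families are antichains, and they are compatible because $y_{ij}\in A_i\setminus B_j$.

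The true literals of a satisfying assignment form a witness.
Conversely, let $W$ be a witness.
Every element of $A_i$ implies $x_i$, so $W\not\subseteq B_j$ means that $W$ meets $C_j\cup\{y_{1j},\dots,y_{nj}\}$.
Suppose that $W$ contains some $z_i$, with $i$ largest possible.
Then $W$ contains no $y_{hj}$ with $h>i$.
It follows that $y_{ij}\in W$ for all $j$, so $A_i\subseteq W$, a contradiction.
Thus $W$ contains no $z_i$, no $y_{ij}$ and no two opposite literals.
As it meets every clause, the formula is satisfiable.

We now show that $\L(\Sigma)$ is congruence-uniform.
Insert the elements one at a time: the literals, then the $z_i$, then the $y_{ij}$ in lexicographic order.
An implication is inserted as soon as all its elements are present.
Those inserted with an element $e$ are $e\to d$ for $d\in D$, and $D\cup\{f\}\to e$ for $f\in F$, where
\[
(D,F)=\begin{cases}
(\emptyset,\emptyset)&\text{if $e$ is a literal,}\\
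(\{x_i\},\{\bar x_i\})&\text{if $e=z_i$,}\\
(\{z_i\},\,C_j\cup\{y_{hj}\mid h<i\})&\text{if $e=y_{ij}$.}
\end{cases}
\]
Let $X_0$ be the ground set and $L$ the lattice just before $e$ is inserted.
Let $I$ consist of the members of $L$ that contain $D$ and avoid $F$.
There is a greatest member of $L$ avoiding $F$: in the three cases it is $X_0$, $X_0\setminus\{\bar x_i\}$ and $X_0\cap B_j$.
So $I$ is an interval or is empty.

The new closed sets are of the form $C$ or $C\cup\{e\}$ with $C\in L$.
Both are closed if $C\in I$, and exactly one is closed otherwise.
Moreover, if $C\subseteq C'$ are in $L$ and both $C\cup\{e\}$ and $C'$ are new closed sets, then $D\subseteq C$ and $C'\cap F=\emptyset$, so $C,C'\in I$.
The new lattice is therefore the doubling of $I$, or is isomorphic to $L$ if $I$ is empty.
\end{proof}

\section{Implicational bases of bounded treewidth}\label{sec:tw}

We now give the algorithm.
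A witness has to satisfy one condition for each member of the two antichains, which is too many for dynamic programming.
We replace the conditions from $\B^+$ by a lower bound and $O(\log N)$ conditions of the form $A\subseteq\phi(W\cup G)$, and those from $\B^-$ by a single upper bound.
Each replacement costs quasi-polynomially many guesses.

\begin{definition}
A \emph{decomposition} of $(X,\Sigma)$ is a rooted tree whose inner nodes have two children, with a base $(X_\ell,\Sigma_\ell)$ at each leaf $\ell$, such that $X=\bigcup_\ell X_\ell$ and $\Sigma=\bigcup_\ell\Sigma_\ell$.
For a node $t$, let $X_t$ and $\Sigma_t$ be the corresponding unions over the leaves of the subtree of $t$.
The \emph{boundary} $\partial_t$ consists of the elements of $X_t$ that belong to $X_\ell$ for some leaf $\ell$ outside this subtree.
The decomposition has \emph{width} at most $k$ if $|\partial_t|\leq k$ for all $t$, and each leaf $\ell$ is either \emph{small}, meaning $|X_\ell|\leq k$, or \emph{distributive}, meaning that $\Sigma_\ell$ has dimension at most one.
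\end{definition}

For instance, every base of dimension one has a one-node decomposition of width zero.
We write $\phi_t$ for the closure operator of $(X_t,\Sigma_t)$, call its closed sets \emph{$t$-closed}, and call $X_t\setminus\partial_t$ the \emph{interior} of $t$.
For $C\subseteq X_t$ we put $W[C]=(W\setminus X_t)\cup C$.
Implications outside $\Sigma_t$ involve no interior element of $t$.
Consequently,
\begin{equation}\label{eq:exchange}
\text{if $W$ is closed, $C$ is $t$-closed and $C\cap\partial_t=W\cap\partial_t$, then $W[C]$ is closed.}
\end{equation}

Up to and including Theorem~\ref{thm:width}, the base comes with a decomposition of width at most $k$, where $k\geq2$, and $N$ also counts the nodes of this decomposition.
We fix two compatible families $\B^+$ and $\B^-$ of closed sets, which need not be antichains.

We first deal with $\B^+$.
A \emph{frame} is a tuple $(U;G_1,\dots,G_r)$ of subsets of $X$, with $r\geq0$.
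Its \emph{residue} is the family of members of $\B^+$ that contain $U$ but none of the $G_i$.
A frame is \emph{good} if some witness contains $U$, and no witness contains $U\cup G_i$ for any $i$.
The next proof branches on frequent elements and balanced sets, in the manner of~\cite{FK96,Elb22}.

\begin{lemma}\label{lem:frames}
In time $N^{O(\log N)}$ one can compute a list of frames, each with empty residue and $r=O(\log N)$, that includes a good frame whenever a witness exists.
\end{lemma}

\begin{proof}
We grow a search tree from the frame with $U=\emptyset$ and $r=0$, which is good if a witness exists.
Frames with empty residue are output.
Consider a frame with residue $\R\neq\emptyset$, and let $Y$ be the set of elements lying in more than $\frac23|\R|$ members of $\R$.
For each $x\in X\setminus Y$ we create the child $(U\cup\{x\};G_1,\dots,G_r)$.
If no member of $\R$ contains $Y$, we also find greedily a minimal set $G\subseteq Y$ contained in at most $\frac23|\R|$ members of $\R$, and create the two children
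\[
(U\cup G;G_1,\dots,G_r)\qquad\text{and}\qquad(U;G_1,\dots,G_r,G).
\]

Every child has a residue of size at most $\frac23|\R|$.
This needs an argument only for the last one.
The set $G$ is nonempty, so take $x\in G$.
Fewer than $\frac13|\R|$ members of $\R$ fail to contain $G\setminus\{x\}$, and fewer than $\frac13|\R|$ miss $x$.
So fewer than $\frac23|\R|$ fail to contain $G$.
The tree thus has depth $O(\log N)$, and each node has at most $|X|+2$ children.

Finally, a good frame with nonempty residue has a good child.
Let $W$ be a witness containing $U$.
If $W$ has an element $x\notin Y$, the child created for $x$ is good.
Otherwise $W\subseteq Y$, so no member of $\R$ contains $Y$ and the last two children exist.
The first of them is good if some witness contains $U\cup G$, and the second is good if none does.
\end{proof}

We turn to $\B^-$.
A witness $W$ is \emph{$U$-minimal} if it is minimal among the witnesses containing $U$.
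As a subset of $W$ contains no member of $\B^-$,
\begin{equation}\label{eq:minimal}
\text{every closed set $W'$ with $U\subseteq W'\subsetneq W$ lies in a member of $\B^+$.}
\end{equation}
For hypergraphs, Boros and Makino~\cite{BM09} combine minimality with a majority vote in order to halve one of the two families.
In our setting, removing one element from $W$ may not leave a closed set, and $W$ cannot be lowered one coordinate at a time.
We hold a vote at each node of the decomposition instead.

\begin{lemma}\label{lem:halve}
Let $U\subseteq X$ and $\emptyset\neq\A\subseteq\B^-$.
Call a subset of $X$ \emph{light} if it contains at most half of the members of $\A$.
In time $2^{O(k)}\poly(N)$ one can compute a family of light sets such that every $U$-minimal witness lies in one of them.
\end{lemma}

\begin{proof}
Call a set \emph{admissible} at $t$ if it is $t$-closed and contains $U\cap X_t$.
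From the leaves up, we compute for each node $t$ a list $\K_t$ of at most $2^k$ admissible sets, and we \emph{propose} some subsets of $X$.
Let $F$ be the set of elements lying in at least half of the members of $\A$.
\begin{itemize}
\item At a small leaf, $\K_t$ consists of all admissible sets.
\item At a distributive leaf, $\K_t$ consists of the sets $\phi_t\big(Z\cup((U\cup F)\cap X_t)\big)$ for $Z\subseteq\partial_t$.
For $e\in X_t$ let $H_e=\{x\in X_t\mid e\in\phi_t(\{x\})\}$.
We propose $B\cup H_e$ for all $B\in\B^+$ and $e\in X_t$.
\item At an inner node $t$ with children $t_1,t_2$, the \emph{candidates} are the admissible sets of the form $C_1\cup C_2$ with $C_1\in\K_{t_1}$ and $C_2\in\K_{t_2}$.
A candidate $C$ is \emph{heavy} if $A\cap X_t\subseteq C$ for more than half of the sets $A\in\A$.
We put in $\K_t$ each heavy candidate $C$ that is contained in all heavy candidates $C'$ with $C'\cap\partial_t=C\cap\partial_t$.
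This keeps at most one set for each subset of $\partial_t$.
For every candidate $C$ we propose $C\cup(X\setminus X_t)$, and $C\cup(B\setminus X_t)$ for all $B\in\B^+$.
\end{itemize}
We also propose $X\setminus\{e\}$ for all $e\in F$, and all sets in the list of the root.
The output consists of the proposed sets that are light.
There are at most $4^k$ candidates per node, so the time bound holds.

Suppose that a $U$-minimal witness $W$ lies in no output set.
Since $X\setminus\{e\}$ is light for $e\in F$, we have $F\subseteq W$.
We show by induction that $W\cap X_t\in\K_t$ for all $t$.
At the root this says that $W$ is proposed, a contradiction since a witness is light.
Note that $W\cap X_t$ is always admissible, which settles the case of small leaves.

Let $t$ be a distributive leaf, and let $C\in\K_t$ be the set obtained from $Z=W\cap\partial_t$.
Then $C\subseteq W\cap X_t$.
Suppose that some $e\in W\cap X_t$ is not in $C$.
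As $C$ is $t$-closed, it is disjoint from $H_e$.
An implication of $\Sigma_t$ with conclusion in $H_e$ therefore has a nonempty premise, and the only element of that premise is in $H_e$.
So $(W\cap X_t)\setminus H_e$ is $t$-closed, and it contains $C$.
By~\eqref{eq:exchange}, $W\setminus H_e$ is closed.
It contains $U$ and misses $e$, so by~\eqref{eq:minimal} it lies in some $B\in\B^+$.
Hence $W\subseteq B\cup H_e$.
By compatibility, any $A\in\A$ contained in $B\cup H_e$ meets $H_e$, and then contains $e$ because it is closed.
Since $e\notin F$, the set $B\cup H_e$ is light, a contradiction.
Thus $W\cap X_t=C$.

Let $t$ be an inner node.
By induction, $C=W\cap X_t$ is a candidate.
It is heavy, for otherwise $C\cup(X\setminus X_t)$ would be a light set containing $W$.
Suppose that $C\not\subseteq C'$ for a heavy candidate $C'$ with $C'\cap\partial_t=C\cap\partial_t$.
By~\eqref{eq:exchange}, $W[C\cap C']$ is closed.
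It contains $U$ and is a proper subset of $W$, so it lies in some $B\in\B^+$.
The proposed set $S=C\cup(B\setminus X_t)$ then contains $W$.
If some $A\in\A$ satisfied both $A\subseteq S$ and $A\cap X_t\subseteq C'$, we would get
\[
A\subseteq(C\cap C')\cup(B\setminus X_t)\subseteq B,
\]
against compatibility.
As $C'$ is heavy, $S$ is light, a contradiction.
Thus $C\in\K_t$.
\end{proof}

\begin{corollary}\label{cor:upper}
Given $U\subseteq X$, in time $N^{O(k+\log N)}$ one can compute a family of subsets of $X$, none of which contains a member of $\B^-$, such that every $U$-minimal witness lies in one of them.
\end{corollary}

\begin{proof}
Start from $S=X$, and let $\A$ consist of the members of $\B^-$ contained in $S$.
If $\A$ is empty, output $S$.
Otherwise recurse on $S\cap S'$ for each set $S'$ given by Lemma~\ref{lem:halve}.
Every $U$-minimal witness contained in $S$ is contained in one of these intersections.
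The depth is $O(\log N)$ and each call makes $2^{O(k)}\poly(N)$ further calls.
\end{proof}

What is left can be solved by dynamic programming.
Given subsets $U$, $S$, $G_1,\dots,G_r$ and $A_1,\dots,A_r$ of $X$, call a closed set $V$ a \emph{solution} if
\begin{equation}\label{eq:solution}
U\subseteq V\subseteq S\qquad\text{and}\qquad A_i\subseteq\phi(V\cup G_i)\quad\text{for all }i\in[r].
\end{equation}
A \emph{state} at a node $t$ consists of a set $Z\subseteq\partial_t$ and, for each $i\in[r]$, a sequence $\pi_i$ of distinct elements of $\partial_t$ with a subset $J_i$ of its entries.
There are $2^{O((r+1)k\log k)}$ states.
For $C,D\subseteq X_t$ write $\phi_{t,i}(C,D)=\phi_t(C\cup D\cup(G_i\cap X_t))$.
A $t$-closed set $C$ \emph{realizes} the state if $U\cap X_t\subseteq C\subseteq S$, if $C\cap\partial_t=Z$, and if for every $i$:
\begin{enumerate}
\item[(a)] each $x\in J_i$ lies in $\phi_{t,i}(C,D)$, where $D$ is the set of entries of $\pi_i$ before $x$;
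\item[(b)] $A_i\cap X_t\subseteq\phi_{t,i}(C,D)$, where $D$ is the set of all entries of $\pi_i$.
\end{enumerate}
This can be tested in polynomial time.

\begin{lemma}\label{lem:state}
For every solution $V$ and node $t$, the set $V\cap X_t$ realizes a state such that $V[C]$ is a solution for every $C$ realizing that state.
\end{lemma}

\begin{proof}
Let $Z=V\cap\partial_t$.
For each $i$, list $\phi(V\cup G_i)$ by forward chaining: first the elements of $V\cup G_i$, and then the others, each with a chosen implication that derives it from earlier elements.
Let $\pi_i$ be the subsequence of the elements of $\partial_t$, and let $J_i$ consist of its entries that have a chosen implication in $\Sigma_t$.

Let $x$ be a listed element that is interior or in $J_i$.
Either $x\in(V\cup G_i)\cap X_t$, or its chosen implication is in $\Sigma_t$.
In the second case, each element of the premise is an earlier entry of $\pi_i$ or an earlier interior element.
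By induction along the list, $x\in\phi_{t,i}(V\cap X_t,D)$, where $D$ is the set of entries of $\pi_i$ listed before $x$.
This gives (a), and also (b) since all elements of $A_i$ are listed.
So $V\cap X_t$ realizes the state.

Let $C$ realize it too.
Then $V[C]$ is closed by~\eqref{eq:exchange}, and lies between $U$ and $S$.
Fix $i$ and put $\Phi=\phi(V[C]\cup G_i)$.
We show by induction along the list that every listed element $x$ outside the interior of $t$ is in $\Phi$.
This is clear if $x\in V\cup G_i$, since $V$ and $V[C]$ agree outside the interior.
If the chosen implication of $x$ is in $\Sigma_t$, then $x\in J_i$, and (a) applies because the earlier entries of $\pi_i$ are in $\Phi$.
Otherwise its premise has no interior element, and so lies in $\Phi$.
It follows that $\Phi$ contains $A_i\setminus X_t$ and all entries of $\pi_i$.
By (b) it also contains $A_i\cap X_t$.
\end{proof}

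\begin{lemma}\label{lem:dp}
In time $2^{O((r+1)k\log k)}\poly(N)$ one can find a solution of~\eqref{eq:solution} or report that there is none.
\end{lemma}

\begin{proof}
From the leaves up, we generate some subsets of $X_t$ at each node $t$.
For each state realized by a generated set, we store one such set in a list $\M_t$.
At a small leaf we generate all subsets of $X_t$.
At a distributive leaf we generate
\[
C_Z=\{x\in X_t\mid\phi_t(\{x\})\subseteq S\setminus(\partial_t\setminus Z)\}\qquad\text{for all }Z\subseteq\partial_t.
\]
At an inner node we generate all unions of a set stored at the first child and a set stored at the second.
This takes the announced time.

We claim that every solution $V$ can be changed, within the interior of $t$ only, into a solution whose intersection with $X_t$ is in $\M_t$.
By Lemma~\ref{lem:state}, it suffices to reach in this way a solution whose intersection with $X_t$ is generated.
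At a small leaf there is nothing to do.

At a distributive leaf, take $Z=V\cap\partial_t$.
The set $C_Z$ is the union of the $t$-closed subsets of $S\setminus(\partial_t\setminus Z)$, one of which is $V\cap X_t$.
So $C_Z$ is $t$-closed, contains $V\cap X_t$, lies in $S$, and meets $\partial_t$ in $Z$.
Conditions (a) and (b) are preserved when $C$ grows.
Hence $C_Z$ realizes the state of Lemma~\ref{lem:state}, and $V[C_Z]$ is a solution.

At an inner node with children $t_1,t_2$, apply the claim at $t_1$ and then at $t_2$.
The interior of $t_2$ is disjoint from $X_{t_1}$, so the second change does not undo the first.
Both changes are within the interior of $t$, and the resulting intersection with $X_t$ is generated.

This proves the claim.
If a solution exists, one is therefore stored at the root, and we find it by testing each set stored there.
\end{proof}

\begin{theorem}\label{thm:width}
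Given a base with a decomposition of width at most $k$, where $k\geq2$, both \Dual{} and \DualEnum{} can be solved in time $N^{O(\log N+k\log k)}$, where $N$ also counts the nodes of the decomposition.
\end{theorem}

\begin{proof}
We first show how to find a witness of two compatible families, if there is one.
Run through all frames $(U;G_1,\dots,G_r)$ of Lemma~\ref{lem:frames}, all sets $S$ given for $U$ by Corollary~\ref{cor:upper}, and all tuples $(A_1,\dots,A_r)$ of members of $\B^-$.
For each choice, look for a solution of~\eqref{eq:solution} using Lemma~\ref{lem:dp}.
As $r=O(\log N)$, there are $N^{O(k+\log N)}$ choices, and each takes time $N^{O(k\log k)}$.

Any solution $V$ is a witness.
It contains no member of $\B^-$, since $V\subseteq S$.
Suppose that $V\subseteq B$ with $B\in\B^+$.
Then $U\subseteq B$, and since the residue is empty, $G_i\subseteq B$ for some $i$.
So $A_i\subseteq\phi(V\cup G_i)\subseteq B$, against compatibility.

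Conversely, suppose that a witness exists.
Take a good frame from the list and a $U$-minimal witness $W$.
One of the sets $S$ contains $W$.
For each $i$, the closed set $\phi(W\cup G_i)$ is not a witness, because the frame is good.
It lies in no member of $\B^+$, because it contains $W$.
So it contains some $A_i\in\B^-$.
For these choices $W$ is a solution, and the search succeeds.
Since compatibility is checked in polynomial time, this solves \Dual{}.

For \DualEnum{}, we maintain a subfamily $\A$ of the dual $\B^-$, initially empty, and search for a witness $W$ of $\B^+$ and $\A$.
Every member of $\B^-\setminus\A$ is such a witness, so we stop if there is none.
Otherwise we shrink $W$ as follows.
Restrict the base to the ground set $W$ and to the implications with premise in $W$.
Its closed sets are the closed subsets of $W$, and the restricted decomposition has width at most $k$.
In this base the families $\{B\cap W\mid B\in\B^+\}$ and $\{W\}$ are compatible.
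Their witnesses are the closed proper subsets of $W$ that lie in no member of $\B^+$.
As long as one exists, we replace $W$ by it.
After at most $|X|$ replacements we have $W\in\B^-\setminus\A$, and we add $W$ to $\A$.
In total, $O(N^2)$ searches are made.
\end{proof}

To pass to the treewidth of the incidence graph, we break long premises along a tree decomposition, without changing the lattice.

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
In time $2^{O(k)}\poly(N)$, compute a tree decomposition of the incidence graph of width at most $2k+1$~\cite{Kor21}.
By duplicating bags, we may assume that its tree $T$ has maximum degree three and polynomially many nodes.

For an implication $\sigma=(P\to b)$, let $T_\sigma$ be the subtree of the nodes whose bag contains $\sigma$.
Root it at a node whose bag contains $b$, and assign each $p\in P$ to a node of $T_\sigma$ whose bag contains $p$.
For each node $s$ of $T_\sigma$, create an element $\sigma_s$.
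Let $P_{\sigma,s}$ consist of the elements of $P$ assigned to $s$ and of the elements $\sigma_{s'}$ for the children $s'$ of $s$ in $T_\sigma$.
Create at $s$ the implications
\[
P_{\sigma,s}\to\sigma_s\qquad\text{and}\qquad\sigma_s\to p\quad(p\in P_{\sigma,s}),
\]
together with $\sigma_s\to b$ if $s$ is the root of $T_\sigma$.
Let $(X^*,\Sigma^*)$ consist of $X$, the new elements, and the created implications.

A set $C$ is closed in $\Sigma^*$ if and only if $C\cap X$ is closed in $\Sigma$ and $C$ contains each $\sigma_s$ exactly when it contains all premise elements of $\sigma$ assigned to $s$ or its descendants in $T_\sigma$.
So $C\mapsto C\cap X$ is an isomorphism from $\L(\Sigma^*)$ to $\L(\Sigma)$, and its inverse is closure in $\Sigma^*$.
Antichains can thus be carried back and forth in polynomial time.

For a node $s$ of $T$, let $\Sigma^s$ be the set of implications created at $s$.
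Let $X^s$ consist of their elements and of the elements of $X$ in the bag of $s$.
Then $|X^s|=O(k)$, and the nodes $s$ for which $X^s$ contains a given element form a subtree of $T$.
Root $T$ arbitrarily and attach below each $s$ a new leaf carrying $(X^s,\Sigma^s)$.
Make the tree binary by splitting the nodes with more than two children and suppressing those with one child.
The new leaf at $s$, and every node arising from $s$, has its boundary inside $X^s$.
This is a decomposition of $(X^*,\Sigma^*)$ of width $O(k)$ and polynomial size, to which Theorem~\ref{thm:width} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\G$ has bounded treewidth, apply Theorem~\ref{thm:tw}.
Otherwise, let $H$ be a planar graph of maximum degree at most three.
Robertson and Seymour~\cite{RS86} proved that the graphs excluding a fixed planar minor have bounded treewidth, so $H$ is a minor of a member of $\G$.
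A minor of maximum degree at most three is a topological minor~\cite[Section~1.7]{Die17}.
Hence $H\in\G$, and Theorem~\ref{thm:planar} applies.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

On classes of incidence graphs closed under topological minors, treewidth separates the quasi-polynomial cases of dualization from the co{\sf NP}-complete ones, and all hard classes are already hard for acyclic bases of dimension two.
Under ETH, ``quasi-polynomial'' cannot be replaced by ``polynomial'' for any such class containing arbitrarily large graphs.
Indeed the class then contains all edgeless graphs, and the lower bound of~\cite{KKW26} for hypergraph dualization applies.

The algorithm remains quasi-polynomial when the treewidth is polylogarithmic in $N$.
Under ETH, its running time cannot be lowered to $2^{o(k)}$ times a quasi-polynomial in $N$.
This is because the construction in the proof of Theorem~\ref{thm:planar}, applied to an arbitrary instance of \textsc{3Sat} with the occurrences in any order, is still a correct reduction and has $k\leq N=O(n+m)$, while \textsc{3Sat} has no $2^{o(n+m)}$ time algorithm~\cite{IPZ01}.
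We do not know whether time $2^{O(k\log k)}N^{O(\log N)}$ is possible.

Two further questions arise.
Our congruence-uniform instances are not planar in general, and we leave open whether the two restrictions can be imposed together.
It would also be interesting to extend Theorem~\ref{thm:width} to dense bases, for instance those whose directed incidence graph has bounded clique-width.

\end{document}
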